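\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Env}{\mathcal{E}}
\newcommand{\Reg}{\mathrm{Reg}_\gamma}
\newcommand{\Worst}{\mathfrak{R}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\bd}{\bar\delta}
\newcommand{\bp}{\bar p}

\title{Sharp Resampling Thresholds for Continuing Posterior Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuing PSRL (Xu, Dong, and Van Roy) plans with a discount factor $\gamma$ and draws a new model from the posterior with probability $p=1-\gamma$ at each step. We determine how far $p$ can be moved from this value. For every $\gamma\ge 1/2$ and $p\in(0,1)$, we find the worst-case Bayesian discounted regret over $T$ steps, up to factors polynomial in $\log T$, the numbers of states and actions, and the odds ratio of the two rates. There is a sharp threshold at $p=1-\gamma^2$. Up to it, regret is $\tilde O(\sqrt T)$ with polynomial dependence on the number of states $S$. Beyond it, the coefficient of $\sqrt T$ is exponential in $S$, with a base that we compute, and $O(\log T)$ states force regret $\tilde\Theta(T^{1-\log\gamma/\log(1-p)})$. In deterministic environments the threshold for polylogarithmic regret is exactly $p=1-\gamma$. Resampling rarely is also costly: every rule that resamples $K\le(1-\gamma)T/4$ times, however adaptively, has regret $\Omega(T/\sqrt K)$, and a coin flip attains this rate. Posterior sampling thus needs a nearly linear number of policy updates for $\tilde O(\sqrt T)$ discounted regret, whereas optimistic algorithms need logarithmically many.
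\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent that explores by posterior sampling draws a model of its environment and acts as though that model were true \citep{Thompson1933,Strens2000,Osband2013}. Its designer must decide how long a draw is kept. Episodic problems supply an answer, and there one draw per episode is minimax optimal to leading order under every prior \citep{Goo2026}. A continuing environment supplies none.

\citet{Xu2024} propose to let a coin decide. Their algorithm, Continuing PSRL, resamples with probability $p$ at each step and plans with discount factor $\gamma=1-p$. The reward collected under one draw is then an unbiased estimate of a discounted value. This identity yields their $\tilde O(\sqrt T)$ bound on discounted regret (their Theorem 4.2), from which their average-reward bound follows. Yet $\gamma$ and $p$ do different jobs. The first sets how far ahead the agent looks. The second sets how quickly it reacts to data and how often it must solve a planning problem. It is natural to ask whether they have to be tied, or whether the tie only serves the proof.

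Earlier work addresses the extremes. Resampling at every step can stall exploration on a chain \citep{Guez2014,Russo2018}. Keeping each draw for an effective horizon of increasing accuracy gives asymptotic optimality in mean \citep{Leike2016}. \citet{Osband2016} discuss informally the drawbacks of artificial episodes that are too short or too long. For the average-reward criterion, \citet{Ouyang2017} resample $\tilde O(\sqrt T)$ times, and \citet{Theocharous2017}, under further assumptions, only $O(\log T)$ times. For discounted regret the minimax rate is $\tilde\Theta(\sqrt{SAT/(1-\gamma)})$ with $S$ states and $A$ actions \citep{Liu2020,He2021}, and the optimistic algorithm of \citet{Zamir2026} attains it with $O(SA\log T)$ policy updates. These results might suggest that posterior sampling must commit for at least its planning horizon, and that committing for much longer is harmless. We show that both statements are false for discounted regret. We know of no earlier lower bound that quantifies either effect.

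In this paper, we characterize the worst-case discounted regret as a function of both $\gamma$ and $p$. The agent may resample about twice as often as \citet{Xu2024} prescribe, up to $p=1-\gamma^2$, and no more. The reason for the factor two is as follows. A reward $d$ steps away has weight $\gamma^d$ and is observed at rate $(1-p)^d$. Its estimation error is about $((1-p)^dT)^{-1/2}$, which costs $\sqrt T(\gamma/\sqrt{1-p})^d$. To turn this calculation into a characterization, we prove an inequality for hitting times which shows that a chain of geometric delays is the worst environment. In the other direction, we show that no resampling rule, including those that use visitation counts, makes substantially better use of a limited number of draws than the coin does.

\section{Problem Formulation}

An environment $\Env=(\mc A,\mc S,\rho)$ is a finite Markov decision process with transition probabilities $\rho(s'\mid s,a)$. The sets $\mc S$ and $\mc A$, the initial state $S_0$, and the reward function $r:\mc S\times\mc A\to[0,1]$ are known, and $\rho$ is drawn from a known prior. We write $\mc H_t=(S_0,A_0,\dots,S_t)$ for the history and $N_t(s,a)$ for the number of visits to $(s,a)$ before time $t$.

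Fix $\gamma\in[1/2,1)$. Let $V_{\pi,\Env}$ be the $\gamma$-discounted value of a policy $\pi$, and let $V_{*,\Env}$ and $Q_{*,\Env}$ be the optimal value functions. Let $\pi_\Env$ be a deterministic stationary policy that is optimal from every state, with ties broken by a fixed measurable rule.

\textbf{Discounted regret.} We measure an agent by
\[
\Reg(T)=\E\sum_{t=0}^{T-1}\bigl[V_{*,\Env}(S_t)-Q_{*,\Env}(S_t,A_t)\bigr],
\]
where the expectation includes the prior. By telescoping, this is within $1/(1-\gamma)$ of $\E\sum_{t<T}[(1-\gamma)V_{*,\Env}(S_t)-r(S_t,A_t)]$, the expected $\gamma$-regret of \citet{Liu2020} and \citet{Zamir2026}. When $p=1-\gamma$, it is also within $1/(1-\gamma)$ of the expected discounted regret of \citet{Xu2024}; see \eqref{eq:identity} below.

\section{Continuing PSRL with a Free Resampling Rate}

Algorithm~\ref{alg} is the algorithm of \citet{Xu2024} with $p\in(0,1)$ as a separate input. It draws a candidate at every step only to simplify notation; unused candidates need not be computed. The intervals between resamplings are called \emph{pseudo-episodes}, and they start at times $0=t_1<t_2<\cdots$.

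\begin{algorithm}[ht]
\caption{Continuing PSRL with discount factor $\gamma$ and resampling probability $p$}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=0,1,\dots$}
\STATE draw $M_t\sim\Prob(\Env\in\cdot\mid\mc H_t)$ and let $\tilde\pi_t=\pi_{M_t}$
\STATE draw an independent coin $X_t\sim\mathrm{Bernoulli}(1-p)$, except that $X_0=0$
\STATE set $\pi_t=\tilde\pi_t$ if $X_t=0$, and $\pi_t=\pi_{t-1}$ otherwise
\STATE take action $A_t=\pi_t(S_t)$ and observe $S_{t+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\Worst(S,A,T)$ be the supremum of $\Reg(T)$ for Algorithm~\ref{alg} over all problems, and all priors, with at most $S$ states and $A$ actions.

\textbf{Rates.} We use the abbreviations
\[
\delta=1-\gamma,\quad \beta=1-p,\quad \mu=\min\{p,\delta\},\quad \bd=\frac\delta\gamma,\quad \bp=\frac p\beta,\quad c=\max\Bigl\{1,\frac{\bp}{\bd}\Bigr\},\quad \theta_0=\frac{\log\gamma}{\log\beta}.
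\]
Note that $\bd\le1$, $p/\delta\le c$, and $\beta=1/(1+\bp)\ge1/(2c)$. We write $\Lambda=\log(SAT)$, and $C$ denotes a universal constant whose value may change between appearances.

\textbf{Cost of one state.} A geometric waiting time with mean $m\ge1$ has generating function $\ell_z(m)=(1+m(1-z)/z)^{-1}$. Such a wait discounts later rewards by $\ell_\gamma(m)$, and a draw survives it with probability $\ell_\beta(m)$. We let $m=0$ stand for no wait, and define
\begin{equation}\label{eq:kappa}
\kappa(\theta)=\sup_{m\in\{0\}\cup[1,\infty)}\frac{(1+\bp m)^\theta}{1+\bd m}\quad(0\le\theta\le1),
\qquad
\Phi(S,T)=T\min_{0\le\theta\le1/2}\frac{\kappa(\theta)^S}{(\mu T)^{\theta}}.
\end{equation}
The following elementary facts are proved in Appendix~\ref{app:kappa}.

\begin{lemma}\label{lem:kappa}
We have $\max\{1,\beta^{\theta_0-\theta}\}\le\kappa(\theta)\le c^\theta$, and $\kappa(\theta)=1$ if and only if $\theta\le\theta_0$. For $\theta\le1/2$, the supremum in \eqref{eq:kappa} is attained in $\mc M=\{0\}\cup[1,1/\bd]$.
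\end{lemma}

\section{Main Results}

Our first result shows that $\Phi$ is the worst-case regret, up to polynomial factors.

\begin{theorem}\label{thm:main}
For all $\gamma\in[1/2,1)$, $p\in(0,1)$, $S\ge6$, $A\ge2$, and $T\ge1/\mu$,
\[
\frac{\Phi(S,T)}{C\,c^{5/2}S}\ \le\ \Worst(S,A,T)\ \le\ C\,c\,S^2\sqrt A\,\Lambda^{3/2}\,\Phi(S,T).
\]
The lower bound holds for a prior on two communicating environments with two actions and optimal bias span at most $2/(1-\gamma)$, whatever the tie-breaking rule.
\end{theorem}

The hard instances therefore satisfy the assumptions of \citet{Xu2024}, with a reward averaging time that does not grow with $S$ or $T$. Evaluating $\Phi$ (Appendix~\ref{app:kappa}) reveals the threshold.

\begin{corollary}\label{cor:threshold}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(a)] If $p\le1-\gamma^2$, then $c\le3$ and $\Phi=\sqrt{T/\mu}$ for every $S$.
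\item[(b)] If $p>1-\gamma^2$, then $\theta_0<1/2$ and $\Phi\le T(\delta T)^{-\theta_0}$, with equality when $\delta T\le\beta^{-S}$.
\item[(c)] If $p>1-\gamma^2$ and $\delta T\ge(1+c)^S$, then $\Phi=\sqrt{\chi^ST/\delta}$, where $\chi>1$ is given by
\[
\chi=\frac{c^2}{4(c-1)}\quad\text{if }\ \frac1{\bd}-\frac2{\bp}\ge1,
\qquad \chi=\frac{\gamma^2}{\beta}\quad\text{otherwise.}
\]
\end{enumerate}
\end{corollary}

For fixed $\gamma$, $p$, and $A$, and $S=\lceil\log T/\log(1/\beta)\rceil$, the worst-case regret is thus $\tilde\Theta(T^{\max\{1/2,\,1-\theta_0\}})$. With $\gamma=0.99$, for example, the exponent is $1/2$ up to $p=0.0199$ and about $3/4$ at $p=0.04$.

Part (a) also shows that lowering $p$ below $1-\gamma$ multiplies the regret by $\sqrt{(1-\gamma)/p}$. A cleverer rule cannot avoid this loss.

\begin{theorem}\label{thm:rules}
Let $1\le K\le\delta T/4$. There is a prior on two communicating environments, with six states and two actions, that has the following property. Suppose that at each step an agent follows the $\gamma$-optimal policy of one of these environments, chosen in any way from its past observations and private randomness. If its first $T$ choices form at most $K$ constant runs in expectation, then
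\[
\Reg(T)\ge\frac{T}{120\sqrt K}.
\]
\end{theorem}

Algorithm~\ref{alg} with $p=K/T$ uses at most $K+1$ draws in expectation and has $\Phi=T/\sqrt K$, so the rate is tight up to logarithms. The rule of \citet{Ouyang2017} uses $O(\sqrt{SAT\log T})$ draws, so with discounted planning it has discounted regret $\tilde\Omega(T^{3/4})$. Doubling the episode length or the visitation counts gives $\Omega(T/\sqrt{\log T})$. This does not contradict the guarantees for those rules, which concern average reward.

Finally, the choice of \citet{Xu2024} is itself a threshold, for deterministic environments.

\begin{theorem}\label{thm:det}
If the prior is supported on deterministic environments and $T\ge1/\mu$, then Algorithm~\ref{alg} satisfies
\[
\Reg(T)\le C\,c\,SA\Lambda^2\,T(\mu T)^{-\min\{1,\theta_0\}}.
\]
For fixed $\gamma$ and $p>1-\gamma$, there are such priors with two actions, $O(\log T)$ states, and $\Reg(T)=\Omega(T^{1-\theta_0}/\log T)$. Hence a bound polynomial in $S$, $A$, and $\log T$ holds if and only if $p\le1-\gamma$.
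\end{theorem}

\section{Analysis}\label{sec:analysis}

This section proves the upper bounds. For a Markov chain $P$ on at most $S$ states, let $T_x\ge0$ be the hitting time of $x$, and put
\[
h_z(s,x)=\E_s[z^{T_x};\,T_x<\infty],\qquad G_z(x)=\sum_{n\ge0}z^nP^n(x,x).
\]
An error in the model at $x$ matters in proportion to $h_\gamma(s,x)$, whereas a pseudo-episode collects data at $x$ with probability $h_\beta(s,x)$. Our key lemma compares the two. It is in the spirit of the theorem of \citet{Aldous1987} that the Erlang law is the least variable phase-type law.

\begin{lemma}[Hitting times]\label{lem:hit}
For all states $s,x$ and all $\theta\in[0,1]$,
\[
h_\gamma(s,x)\le\kappa(\theta)^S\,h_\beta(s,x)^\theta,\qquad G_\gamma(x)\le(p/\mu)\,G_\beta(x).
\]
\end{lemma}

\begin{proof}
If $\beta\ge\gamma$, both claims follow from monotonicity in $z$. Assume $\beta<\gamma$. The function $1/G_z(x)$ is one minus the generating function of the return time to $x$, so it is concave and nonnegative on $[0,1]$. Since $\gamma=(\delta/p)\beta+(1-\delta/p)$, the second claim follows.

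For $\mc U\subseteq\mc S\setminus\{x\}$, let $f_z^{\mc U}(s)$ be the expectation of $z^{T_x}$ on the event that $T_x<\infty$ and the chain stays in $\mc U$ before $T_x$. We show by induction on $|\mc U|$ that
\begin{equation}\label{eq:induct}
f_\gamma^{\mc U}(s)\le\kappa(\theta)^{|\mc U|}\,f_\beta^{\mc U}(s)^\theta\, f_1^{\mc U}(s)^{1-\theta}.
\end{equation}
The first claim follows by taking $\mc U=\mc S\setminus\{x\}$. If $s\notin\mc U$, the three quantities are all $0$ or all $1$. For $s\in\mc U$, let $F_n$ be the probability of first returning to $s$ at step $n\ge1$ without leaving $\mc U$, and let $F(z)=\sum_nF_nz^n$. If $F(1)=1$, all three quantities vanish. Otherwise, splitting paths at their last visit to $s$ gives
\begin{equation}\label{eq:last}
f_z^{\mc U}(s)=\frac z{1-F(z)}\sum_{s'}P(s,s')\,f_z^{\mc U\setminus\{s\}}(s').
\end{equation}
The prefactor equals $1/[(1-F(1))\,\psi((1-z)/z)]$, where
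\[
\psi(y)=\frac{1+y-\sum_nF_n(1+y)^{1-n}}{1-F(1)}.
\]
The function $\psi$ is concave on $[0,\infty)$, with $\psi(0)=1$ and slope at least $1$. Hence $\psi(\bp)=1+\bp m$ for some $m\ge1$, and concavity gives $\psi(\bd)\ge1+\bd m$ because $\bd<\bp$. Thus $\psi(\bp)^\theta/\psi(\bd)\le\kappa(\theta)$, that is,
\[
\frac\gamma{1-F(\gamma)}\le\kappa(\theta)\Bigl(\frac\beta{1-F(\beta)}\Bigr)^\theta\Bigl(\frac1{1-F(1)}\Bigr)^{1-\theta}.
\]
Applying the induction hypothesis and H\"older's inequality to the sum in \eqref{eq:last} proves \eqref{eq:induct}.
\end{proof}

To use this lemma, we need a simulation bound that is linear in $h_\gamma$. For distributions $\nu,\nu'$, let $D(\nu,\nu')=\sum_y(\sqrt{\nu(y)}-\sqrt{\nu'(y)})^2$.

\begin{lemma}[Value comparison]\label{lem:value}
Let $V,V'$ be the discounted values of chains $P,P'$ with the same rewards in $[0,1]$. Let $D_x=D(P(x,\cdot),P'(x,\cdot))$, and let $h$ and $G$ refer to $P$. Then
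\[
\delta\,|V(s)-V'(s)|\le11\sqrt S\sum_xh_\gamma(s,x)\min\{1,G_\gamma(x)D_x\}^{1/2}.
\]
\end{lemma}

Next we measure the data that a policy would collect. For a policy $\pi$, a state $s$, and a table of counts $N$, let
\begin{equation}\label{eq:info}
I(\pi,s,N)=\sum_xh_\beta(s,x)\min\Bigl\{1,\frac{G_\beta(x)}{N(x,\pi(x))+1}\Bigr\},
\end{equation}
where $h$ and $G$ refer to the chain of $\pi$ in the true environment. For $t\ge1$, let $t^-$ be the last resampling time strictly before $t$, so that $\pi_{t-1}=\pi_{M_{t^-}}$.

\begin{lemma}\label{lem:visits}
We have $\sum_{t=1}^{T-1}\E\,I(\tilde\pi_t,S_t,N_{t^-})\le CSA\Lambda^2/p$. If $p\le1/2$, the same bound holds with $\pi_{t-1}$ in place of $\tilde\pi_t$.
\end{lemma}

These two lemmas are proved in Appendices~\ref{app:value} and~\ref{app:visits}. We now combine them with Lemma~\ref{lem:hit}.

\textbf{Regret decomposition.} Let $W_t=V_{*,\Env}-V_{\pi_t,\Env}$, which takes values in $[0,1/\delta]$. By the Bellman equations, the $t$-th term of $\Reg(T)$ is $\E[W_t(S_t)-\gamma W_t(S_{t+1})]$. Define the losses of the fresh policy and of the old policy by
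\[
f_t=\E\bigl[(V_{*,\Env}-V_{\tilde\pi_t,\Env})(S_t)\bigr],\qquad o_t=\E\,W_{t-1}(S_t).
\]
The coin is independent, so $\E W_t(S_t)=pf_t+\beta o_t$ for $t\ge1$. Therefore
\begin{equation}\label{eq:identity}
\Reg(T)=f_0+p\sum_{t=1}^{T-1}f_t+(\delta-p)\sum_{t=1}^{T-1}o_t-\gamma o_T.
\end{equation}
The first two terms add up to $\E\sum_{k:t_k<T}W_{t_k}(S_{t_k})$, the expected discounted regret of \citet{Xu2024}. The third term can be dropped unless $p<\delta$, in which case $p\le1/2$.

Given $\mc H_t$ and all the coins, $M_t$ and $\Env$ have the same law \citep{Osband2013}. Hence $\E V_{*,\Env}(S_t)=\E V_{\tilde\pi_t,M_t}(S_t)$. Write $\Delta_t(\pi,M)=|V_{\pi,M}(S_t)-V_{\pi,\Env}(S_t)|$. Using also $V_{\tilde\pi_t,M_{t^-}}\le V_{\pi_{t-1},M_{t^-}}$, we get
\begin{equation}\label{eq:fo}
f_t\le\E\,\Delta_t(\tilde\pi_t,M_t),\qquad
o_t\le\E\bigl[\Delta_t(\tilde\pi_t,M_t)+\Delta_t(\tilde\pi_t,M_{t^-})+\Delta_t(\pi_{t-1},M_{t^-})\bigr].
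\end{equation}

\textbf{Confidence sets.} The empirical law $\hat\nu$ of $n$ independent draws from a law $\nu$ on $S$ points satisfies $\Prob(\mathrm{KL}(\hat\nu\|\nu)>\varepsilon)\le(n+1)^Se^{-n\varepsilon}$ \citep[Theorem 11.2.1]{Cover2006}, and $D\le\mathrm{KL}$. Let $L=S\log(T+1)+\log(SAT^2)\le CS\Lambda$. Call a model \emph{plausible at time $t$} if, at every visited pair $(x,a)$, its transition law is within $L/N_t(x,a)$ of the empirical law, as measured by $D$.

Condition on the coins. By a union bound over pairs and sample sizes, $\Env$ is plausible at any given $t<T$ with probability at least $1-1/T$. The same then holds for $M_t$. The time $t^-$ is determined by the coins, $\sqrt D$ is a metric, and $D\le2$. So, outside an event of probability $4/T$,
\begin{equation}\label{eq:conf}
D\bigl(\rho(\cdot\mid x,a),\rho_M(\cdot\mid x,a)\bigr)\le\frac{8L}{N_{t^-}(x,a)+1}
\quad\text{for all }(x,a)\text{ and }M\in\{M_t,M_{t^-}\}.
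\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Fix $\theta\in[0,1/2]$ and one of the three pairs $(\pi,M)$ in \eqref{eq:fo}. On the event \eqref{eq:conf}, the second part of Lemma~\ref{lem:hit} and the inequality $y^{1/2}\le y^\theta$ on $[0,1]$ give
\[
\min\{1,G_\gamma(x)D_x\}^{1/2}\le\sqrt{8L}\,\Bigl(\frac p\mu\min\Bigl\{1,\frac{G_\beta(x)}{N_{t^-}(x,\pi(x))+1}\Bigr\}\Bigr)^\theta.
\]
Insert this and the first part of Lemma~\ref{lem:hit} into Lemma~\ref{lem:value}. Concavity of $y^\theta$ then gives
\[
\delta\,\Delta_t(\pi,M)\le11\sqrt{8SL}\;\kappa(\theta)^S\,S\,\Bigl(\frac{p\,I(\pi,S_t,N_{t^-})}{\mu S}\Bigr)^\theta.
\]
Off that event, $\delta\Delta_t\le1$. By Jensen's inequality and Lemma~\ref{lem:visits}, for each pair that is needed,
\[
\delta\sum_{t=1}^{T-1}\E\,\Delta_t(\pi,M)\le4+CS^2\sqrt\Lambda\;\kappa(\theta)^S\,T\Bigl(\frac{A\Lambda^2}{\mu T}\Bigr)^\theta.
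\]
Substitute into \eqref{eq:identity}, using $p\le c\delta$ and $(A\Lambda^2)^\theta\le\sqrt A\,\Lambda$, and minimize over $\theta$. The term $f_0\le1/\delta$ is absorbed, because $\mu T\ge1$ implies $\Phi\ge\sqrt{T/\mu}\ge1/\delta$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:det}]
Now $M_t$ and $M_{t^-}$ almost surely agree with $\Env$ at every pair with $N_{t^-}>0$. The trajectories of $\pi$ in $M$ and in $\Env$ coincide until they meet some other pair. So $\delta\Delta_t(\pi,M)$ is at most the sum of $h_\gamma(S_t,x)$ over the states with $N_{t^-}(x,\pi(x))=0$. For these states the summand in \eqref{eq:info} equals $h_\beta(S_t,x)$. Take $\theta=\min\{1,\theta_0\}$, for which $\kappa(\theta)=1$. Lemma~\ref{lem:hit} gives $\delta\Delta_t\le S(I/S)^\theta$. Summing as above, and using $p\ge\mu$ and $T(\mu T)^{-\theta}\ge1/\delta$, proves the bound.
\end{proof}

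\section{Hard Instances}\label{sec:hard}

Both constructions use two environments, $\Env_+$ and $\Env_-$. We write $\Prob_\pm$ for the law of the whole interaction, including the agent's randomness, in $\Env_\pm$. We subtract $1/2$ from all rewards, which changes neither optimal policies nor regret.

As in the lower bound of \citet{Jaksch2010}, a small bias in one transition is amplified by states that are slow to leave. A state of type $\hi$ pays $1/2$ and a state of type $\lo$ pays $-1/2$. Under either action, each exits to a designated state $x$ with probability $\delta$ and otherwise stays put. Their values are
\begin{equation}\label{eq:sticky}
\pm B+\frac\gamma{1+\gamma}V(x),\qquad\text{where } B=\frac1{2(1-\gamma^2)}.
\end{equation}
A \emph{test} is a transition that enters $\hi$ rather than $\lo$ with probability $(1+\epsilon)/2$ in one environment and $(1-\epsilon)/2$ in the other. The environments differ only in their tests. For $\epsilon\le1/2$, a test has divergence $\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2$. Suppose $J$ tests are made before a bounded stopping time. By the chain rule and Pinsker's inequality, the two laws of the stopped interaction have total variation distance
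\begin{equation}\label{eq:tv}
\mathrm{TV}\le\sqrt{\tfrac32\,\epsilon^2\min\{\E_+J,\ \E_-J\}}.
\end{equation}
The bias spans of both constructions are computed in Appendix~\ref{app:span}.

\subsection{Resampling Too Rarely}\label{sec:rare}

In this example, information arrives only when the agent changes its policy.

\begin{proof}[Proof of Theorem~\ref{thm:rules}]
There are two \emph{homes} $x_+$ and $x_-$, each with reward $0$, and the agent starts at $x_+$. For $j\in\{+,-\}$ there are states $\hi_j$ and $\lo_j$ that exit to $x_j$. At a home the agent may \emph{stay} or \emph{move}. In $\Env_i$, moving from $x_{-j}$ leads to $\hi_j$ with probability $(1+ij\epsilon)/2$ and to $\lo_j$ otherwise. The prior is uniform and $\epsilon=1/(5\sqrt K)$.

Let $\pi^i$ stay at $x_i$ and move at $x_{-i}$. In $\Env_i$ its values are $V(x_i)=0$ and $V(x_{-i})=\gamma\epsilon B$. By \eqref{eq:sticky}, deviating for one step at $x_{-i}$ or at $x_i$ loses, respectively,
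\[
\delta\gamma\epsilon B=\frac{\gamma\epsilon}{2(1+\gamma)}\ge\frac\epsilon6
\qquad\text{or}\qquad
\Bigl(1-\frac{\gamma^2}{1+\gamma}\Bigr)\gamma\epsilon B\ge\frac{\gamma\epsilon B}2\ge\frac\epsilon6.
\]
So $\pi^i$ is optimal in $\Env_i$, uniquely at the homes, and following $\pi^{-i}$ at either home costs at least $\epsilon/6$.

The tests are exactly the moves, and each run of a single policy contains at most one move. Hence $(\E_+J+\E_-J)/2\le K$, and \eqref{eq:tv} gives $\mathrm{TV}\le\sqrt{3/50}<1/4$. Let $O_t$ be the event that $S_t$ is a home. Each move is followed by $1/\delta$ steps away from the homes on average, so $\sum_{t<T}\Prob(O_t)\ge T-K/\delta\ge3T/4$. Moreover,
\[
\Prob_+(O_t,\pi_t=\pi^-)+\Prob_-(O_t,\pi_t=\pi^+)\ \ge\ \max_{i}\Prob_i(O_t)-\mathrm{TV}\ \ge\ \Prob(O_t)-\tfrac14.
\]
Summing over $t$ gives $\Reg(T)\ge\frac\epsilon6\cdot\frac12\cdot\frac T2=T/(120\sqrt K)$.
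\end{proof}

An algorithm that adds exploration bonuses escapes this bound because it may move at both homes. That policy is optimal in neither environment, so posterior sampling never selects it.

\subsection{Resampling Too Often}\label{sec:often}

Here information lies at the end of a corridor, and one unfavorable draw sends the agent back to the start. Given $m_1,\dots,m_d\ge1$, put $U_z=\prod_{i=1}^d\ell_z(m_i)$.

\begin{lemma}\label{lem:corridor}
There is a prior on two communicating environments with $n=d+3$ states and two actions for which Algorithm~\ref{alg} satisfies
\[
\Reg(T)\ge\frac{\beta T}{1920\,n}\;U_\gamma\min\bigl\{1,(\delta TU_\beta)^{-1/2}\bigr\}.
\]
\end{lemma}

\begin{proof}
The states are the corridor $0,1,\dots,d$, together with $\hi$ and $\lo$, which exit to $0$. The agent starts at $0$. In the corridor, the action \emph{quit} pays $0$ and leads to state $0$. The action \emph{go} pays $-\eta$ for a small $\eta>0$. At state $i$ it advances with probability $w_i$ and otherwise stays put, where $w_0=\delta$ and $w_i=1/m_i$ for $i\ge1$. Advancing from $i<d$ leads to $i+1$. Advancing from $d$ is a test, which leads to $\hi$ with probability $(1\pm\epsilon)/2$ in $\Env_\pm$. Set
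\[
\epsilon=\tfrac12\min\{1,(\delta TU_\beta)^{-1/2}\},\qquad q=\frac\beta{8n}\le\frac1{24},\qquad \Prob(\Env=\Env_+)=\frac q3.
\]

\textbf{Optimal policies.} In $\Env_-$, always quitting has value $0$ in the corridor, and a one-step deviation loses at least $\eta$. So quitting is uniquely optimal there. In $\Env_+$, first take $\eta=0$. The value of always going satisfies $V(i)=\ell_\gamma(1/w_i)V(i+1)$, where $V(d+1)$ stands for $\epsilon B+\frac\gamma{1+\gamma}V(0)$. Since $\ell_\gamma(1/\delta)=\frac\gamma{1+\gamma}$, we get $V(i)\ge V(0)\ge\frac\gamma{1+\gamma}U_\gamma\epsilon B$. Quitting at $i$ therefore loses
\[
V(i)-\gamma V(0)\ge\delta V(0)\ge\frac{\gamma\,U_\gamma\epsilon}{2(1+\gamma)^2}\ge\frac{U_\gamma\epsilon}9.
\]
By continuity we may fix $\eta>0$ so small that going remains uniquely optimal, with positive average reward, and every quit costs at least $U_\gamma\epsilon/10$.

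\textbf{Number of tests.} Let $\zeta$ be the first time at which the posterior probability of $\Env_+$ exceeds $q$. Let $Z_t$ be the event that $t<\zeta$ and the draw in use at time $t$ is $\Env_+$. On $\{t<\zeta\}$, that draw was made when the posterior probability was at most $q$. Conditioning on the coins therefore gives $\Prob_+(Z_t)\le q$. Put $y_i=\sum_{t<T}\Prob_+(Z_t,S_t=i)$, so that $y_0\le qT$.

To be at $i\ge1$ at time $t+1$, the agent must have chosen \emph{go} at $i$ or $i-1$ at time $t$. Given this and $t+1<\zeta$, the draw in use at time $t+1$ is $\Env_+$ with probability at most $\beta'=\beta+pq$. Hence
\[
y_i\le\beta'\bigl[(1-w_i)y_i+w_{i-1}y_{i-1}\bigr],\qquad\text{that is,}\qquad w_iy_i\le\ell_{\beta'}(m_i)\,w_{i-1}y_{i-1}.
\]
Furthermore,
\[
\frac{1-\beta'}{\beta'}=\bp\,\frac{1-q}{1+\bp q}\ge\bp\Bigl(1-\frac q\beta\Bigr)=\bp\Bigl(1-\frac1{8n}\Bigr),
\]
so $U_{\beta'}\le(1-\frac1{8n})^{-d}U_\beta\le\frac87U_\beta$. The number $J$ of tests made at times $t<\min\{\zeta,T\}$ thus satisfies
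\begin{equation}\label{eq:tests}
\E_+J=w_dy_d\le w_0\,qT\min\{1,\tfrac87U_\beta\}.
\end{equation}

\textbf{The posterior stays small.} Under $\Prob_-$, the likelihood ratio of $\Env_+$ to $\Env_-$ is a nonnegative martingale that starts at $1$. It must exceed $3$ at time $\zeta$, so $\Prob_-(\zeta<T)\le1/3$ by the maximal inequality. By \eqref{eq:tests}, $\epsilon^2\,\E_+J\le1/84$. Applying \eqref{eq:tv} at the stopping time $\min\{\zeta,T\}$ gives $\Prob_+(\zeta<T)\le1/3+\sqrt{1/56}<1/2$.

\textbf{Number of quits.} Under $\Prob_+$, the expected number of steps before $\min\{\zeta,T\}$ is at least $T/2$. In expectation, at most $qT$ of them use the draw $\Env_+$, and at most $\E_+J/\delta\le qT$ are spent in $\hi$ or $\lo$. All the others, at least $T/4$ in expectation, are quits. Every term of the regret is nonnegative, so $\Reg(T)\ge\frac q3\cdot\frac{U_\gamma\epsilon}{10}\cdot\frac T4$, as claimed.
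\end{proof}

It remains to choose the waiting times. The next lemma, proved in Appendix~\ref{app:dual}, shows that corridors match the bound that we obtained from Lemma~\ref{lem:hit}.

\begin{lemma}\label{lem:dual}
For every integer $d\ge0$ and every $N>0$, there are $m_1,\dots,m_d\in\mc M$ such that
\[
U_\gamma\min\{1,(NU_\beta)^{-1/2}\}\ge\tfrac14\min_{0\le\theta\le1/2}\kappa(\theta)^dN^{-\theta}.
\]
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Suppose $p\ge\delta/8$. Apply Lemma~\ref{lem:dual} with $d=S-3$ and $N=\delta T$. Delete the stages with $m_i=0$, which leaves $U_z$ unchanged, and apply Lemma~\ref{lem:corridor}. The claim follows from $\kappa(\theta)^3\le c^{3/2}$, $\beta\ge1/(2c)$, and $\delta\le8\mu$.

Suppose $p<\delta/8$. Then $\kappa\equiv1$ and $\Phi=\sqrt{T/p}$. The expected number of pseudo-episodes is at most $1+pT\le2pT\le\delta T/4$, so Theorem~\ref{thm:rules} applies with $K=2pT$.
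\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:det}]
Use the corridor with $d=\lceil\log T/\log(1/\beta)\rceil$, $w_0=\dots=w_d=1$, and $\epsilon=1$, and let $\hi$ and $\lo$ exit after one step. Keep the same $q$ and the same prior weights. Both environments are deterministic and weakly communicating. For $\eta=0$, always going has $V(i)\ge V(0)\ge\gamma^{d+1}/2$ in $\Env_+$. So for small $\eta>0$ the optimal policies are as before, and each quit in $\Env_+$ costs at least $\delta\gamma^{d+1}/3$.

The derivation of \eqref{eq:tests} is unchanged and gives $\E_+J\le\frac87qT\beta^d\le1/21$. The posterior is constant until the first test. So with $\Prob_+$-probability at least $20/21$, there is no test before $T$ and $\zeta\ge T$. The expected number of quits is then at least $20T/21-qT\ge T/2$. Hence $\Reg(T)\ge q\delta\gamma^{d+1}T/18$. Finally, $\gamma^d\ge\gamma T^{-\theta_0}$ and $q=\Omega(1/\log T)$.
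\end{proof}

\section{Conclusion}

For discounted regret, the tie between resampling and discounting in Continuing PSRL is necessary up to a constant factor. Raising $p$ beyond $1-\gamma^2$ makes the dependence on the number of states exponential. Lowering it below $1-\gamma$ costs a factor $\sqrt{(1-\gamma)/p}$, which no adaptive rule with the same budget can avoid. The original choice $p=1-\gamma$ is the largest that also keeps regret polylogarithmic in deterministic environments. We have not matched the polynomial factors in $S$, $A$, and $c$ in Theorem~\ref{thm:main}, and we make no claim that the same thresholds govern undiscounted regret.

\appendix

\section{Proofs of Lemma~\ref{lem:kappa} and Corollary~\ref{cor:threshold}}\label{app:kappa}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
Taking $m=0$ and $m=1$ gives the lower bound, since $1+\bp=1/\beta$ and $1+\bd=1/\gamma=\beta^{-\theta_0}$. In particular, $\kappa(\theta)>1$ for $\theta>\theta_0$. The upper bound follows from $1+\bp m\le c(1+\bd m)$.

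If $\theta\le\theta_0$, the concave function $m\mapsto(1+\bp m)^\theta-(1+\bd m)$ vanishes at $0$ and is nonpositive at $1$. It is therefore nonpositive on $[1,\infty)$, and $\kappa(\theta)=1$.

The logarithmic derivative of the ratio in \eqref{eq:kappa} is
\begin{equation}\label{eq:deriv}
\frac{\theta\bp}{1+\bp m}-\frac{\bd}{1+\bd m}.
\end{equation}
For $\theta\le1/2$ and $m\ge1/\bd$, the first term is at most $1/(2m)$ and the second is at least $1/(2m)$. So the supremum may be restricted to the compact set $\mc M$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The condition $p\le1-\gamma^2$ is equivalent to $\theta_0\ge1/2$.

(a) Here $\kappa=1$ on $[0,1/2]$, and $\bp/\bd\le(1+\gamma)/\gamma\le3$.

(b) Here $\mu=\delta$, and $\theta=\theta_0$ gives the upper bound. A smaller $\theta$ does no better, because $\delta T\ge1$. For $\theta>\theta_0$ and $\delta T\le\beta^{-S}$, Lemma~\ref{lem:kappa} gives $\kappa(\theta)^S\ge(\delta T)^{\theta-\theta_0}$, so a larger $\theta$ does no better either.

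(c) On $\mc M$ we have $1+\bp m\le1+c$, so $\kappa(1/2)\le\kappa(\theta)(1+c)^{1/2-\theta}$. When $\delta T\ge(1+c)^S$, the minimum in \eqref{eq:kappa} is therefore attained at $\theta=1/2$, and $\chi=\kappa(1/2)^2>1$. At $\theta=1/2$, the derivative \eqref{eq:deriv} changes sign from positive to negative at $m^*=1/\bd-2/\bp$. Evaluating the ratio at $\max\{1,m^*\}$ gives the two formulas.
\end{proof}

\section{Supporting Lemmas}

\subsection{Proof of Lemma~\ref{lem:value}}\label{app:value}

\begin{proof}
We use the total variance argument of \citet{Lattimore2012} and \citet{Azar2013}, stopped at the states where the two chains differ substantially.

Let $v=\delta V$ and $v'=\delta V'$, which take values in $[0,1]$. Let $b=\gamma(P'-P)v'$, so that $v'=\delta r+b+\gamma Pv'$. Let $\sigma_x^2$ be the variance of $v'$ under $P(x,\cdot)$. Entrywise, $P'-P=(\sqrt{P'}-\sqrt P)^2+2\sqrt P(\sqrt{P'}-\sqrt P)$. Applying row $x$ of this identity to $v'-(Pv')(x)$ and using Cauchy--Schwarz gives
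\begin{equation}\label{eq:b}
|b(x)|\le D_x+2\sqrt{\gamma\sigma_x^2D_x}.
\end{equation}

Let $\mc B=\{x:G_\gamma(x)D_x>1\}$, with hitting time $T_{\mc B}$. Let $g(s,x)$ be the expected discounted number of visits to $x$ strictly before $T_{\mc B}$, under $P$ started at $s$. Then $g(s,x)=0$ for $x\in\mc B$, $g(s,x)\le h_\gamma(s,x)g(x,x)$, and $g(x,x)\le G_\gamma(x)$. In particular, $\sum_xg(s,x)D_x\le S$. Pointwise,
\[
v'^2-\gamma P(v'^2)+\gamma\sigma^2=v'^2-\gamma(Pv')^2\le v'^2-(\gamma Pv')^2=(\delta r+b)(v'+\gamma Pv')\le2(\delta+|b|).
\]
Sum this against $g(s,\cdot)$, whose total mass is at most $1/\delta$. The first two terms on the left telescope to a quantity that is at least $-1$. With $\Sigma=\gamma\sum_xg(s,x)\sigma_x^2$, \eqref{eq:b} and Cauchy--Schwarz yield
\[
\Sigma\le3+2\sum_xg(s,x)|b(x)|\le5S+4\sqrt{S\Sigma}.
\]
Hence $\Sigma\le25S$ for every $s$. Taking $s=x$ gives $\gamma g(x,x)\sigma_x^2\le25S$. So for $x\notin\mc B$, \eqref{eq:b} gives $g(x,x)|b(x)|\le11\sqrt{S\,G_\gamma(x)D_x}$.

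Finally, unroll $v'-v=b+\gamma P(v'-v)$ up to $T_{\mc B}$ to get
\[
|v'(s)-v(s)|\le\sum_{x\notin\mc B}h_\gamma(s,x)\,g(x,x)\,|b(x)|+\sum_{x\in\mc B}h_\gamma(s,x).
\]
The claim follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:visits}}\label{app:visits}

\begin{proof}
Run $\pi$ from $s$, stopping with probability $p$ after each step, and let $n(x,a)$ count the visits to $(x,a)$. The run reaches $x$ with probability $h_\beta(s,x)$. If it does, its number of visits to $x$ is geometric with mean $G=G_\beta(x)$. For an integer $j\ge1$, therefore,
\[
\E\min\{n(x,\pi(x)),j\}=h_\beta(s,x)\,G\bigl(1-(1-1/G)^j\bigr)\ge\tfrac12h_\beta(s,x)\min\{G,j\}.
\]
Taking $j=N(x,\pi(x))+1$ gives
\begin{equation}\label{eq:Ibound}
I(\pi,s,N)\le2\,\E\sum_{x,a}\min\Bigl\{1,\frac{n(x,a)}{N(x,a)+1}\Bigr\}.
\end{equation}

Let the algorithm continue past time $T$. Let $n_k$ count the visits in the whole $k$-th pseudo-episode, and let $k^*$ be the last $k$ with $t_k<T$. Fix a pair $(x,a)$ and omit it from the notation. We use $\min\{1,y\}\le\log_2(1+y)$ for $k<k^*$ and bound the last term by $1$. Since $N_{t_{k+1}}=N_{t_k}+n_k$, telescoping gives
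\begin{equation}\label{eq:telescope}
\sum_{k=1}^{k^*}\min\Bigl\{1,\frac{n_k}{N_{t_k}+1}\Bigr\}\le1+\log_2T,\qquad
\sum_{k=2}^{k^*}\min\Bigl\{1,\frac{n_k}{N_{t_{k-1}}+1}\Bigr\}\le1+2\log_2T.
\end{equation}

Now condition on $\Env$ and on everything generated before the coin $X_t$, including $M_t$. With probability $p$ we have $X_t=0$. Then $t=t_k$ and $t^-=t_{k-1}$ for some $k$, and pseudo-episode $k$ is a stopped run of $\tilde\pi_t$ from $S_t$. By \eqref{eq:Ibound} and the second bound in \eqref{eq:telescope},
\[
p\sum_{t=1}^{T-1}\E\,I(\tilde\pi_t,S_t,N_{t^-})\le2SA(1+2\log_2T).
\]

With probability $\beta$ we have $X_t=1$. Then $t$ lies in a pseudo-episode $k$ with $t_k=t^-$. The rest of that pseudo-episode is a stopped run of $\pi_{t-1}$ from $S_t$, and its counts are at most $n_k$. Each $k$ arises from at most $H=\max_{k\le T}(t_{k+1}-t_k)$ values of $t$. By \eqref{eq:Ibound} and the first bound in \eqref{eq:telescope},
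\[
\beta\sum_{t=1}^{T-1}\E\,I(\pi_{t-1},S_t,N_{t^-})\le2SA(1+\log_2T)\,\E H.
\]
To finish, note that $\beta\ge1/2$ when $p\le1/2$, and that $\E H\le\sum_{j\ge0}\min\{1,T\beta^j\}\le(2+\log T)/p$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

\begin{proof}
Let $\Gamma\subset\mathbb R^2$ be the convex hull of the points $(\log(1+\bd m),\log(1+\bp m))$ with $m\in\mc M$. This set is compact. By Lemma~\ref{lem:kappa}, $\log\kappa(\theta)=\max_{(u,v)\in\Gamma}(\theta v-u)$ for $\theta\le1/2$. The function $d(\theta v-u)-\theta\log N$ is affine in $\theta$ and affine in $(u,v)$. So the minimax theorem gives a point $(u,v)\in\Gamma$ with
\[
\min_{0\le\theta\le1/2}\bigl[d(\theta v-u)-\theta\log N\bigr]=\min_{0\le\theta\le1/2}\bigl[d\log\kappa(\theta)-\theta\log N\bigr].
\]
By Carath\'eodory's theorem, $(u,v)$ is a convex combination of the points of three values $m^{(1)}\le m^{(2)}\le m^{(3)}$, with weights $\alpha_1,\alpha_2,\alpha_3$. Use $\lfloor d\alpha_1\rfloor$ copies of $m^{(1)}$ and $\lfloor d\alpha_2\rfloor$ copies of $m^{(2)}$, and use $m^{(3)}$ for the remaining stages.

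The rounding moves total weight at most $2$ to the largest value. Both coordinates increase with $m$, and the first lies in $[0,\log2]$. Hence $-\log U_\beta\ge dv$ and $-\log U_\gamma\le du+\log4$. The claim follows because $\min\{1,(NU_\beta)^{-1/2}\}=\min_{0\le\theta\le1/2}(NU_\beta)^{-\theta}$.
\end{proof}

\subsection{Bias Spans of the Hard Instances}\label{app:span}

For each environment used in Theorem~\ref{thm:main}, we give a solution $(\lambda,b)$ of the average-reward optimality equation, with the centered rewards of Section~\ref{sec:hard}. In each case the $\gamma$-optimal policy attains the maximum in that equation. Its expected reward over $t$ steps from $s$ is then $t\lambda+b(s)-\E\, b(S_t)$, so its reward averaging time is at most the span of $b$.

In $\Env_i$ of Section~\ref{sec:rare}, take $\lambda=0$, $b(x_i)=0$, and $b(x_{-i})=\epsilon/(2\delta)$, with $b=b(x_j)\pm1/(2\delta)$ at $\hi_j$ and $\lo_j$. The span is $(1+\epsilon/2)/\delta$.

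In $\Env_-$ of Lemma~\ref{lem:corridor}, take $\lambda=0$, with $b=0$ in the corridor and $b=\pm1/(2\delta)$ at $\hi$ and $\lo$. The span is $1/\delta$.

In $\Env_+$ of Lemma~\ref{lem:corridor}, always going has gain $\lambda\in(0,1/2]$. Normalize its bias by $b(0)=0$. Then $b=(\pm1/2-\lambda)/\delta$ at $\hi$ and $\lo$, and $b(i+1)-b(i)=(\lambda+\eta)/w_i>0$, where $b(d+1)$ stands for the mean bias after a test. So $b(\lo)\le0\le b(i)\le b(\hi)$, and the span is $1/\delta$. Quitting yields $b(0)-\lambda<b(i)$, so the optimality equation holds.

\end{document}
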